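# THE SLOW FOKKER–PLANCK SPECTRUM NEAR A HOMOCLINIC BIFURCATION WITH NEGATIVE SADDLE QUANTITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inputs of a control-affine system are replaced by white noise of intensity $\rho$. The resulting diffusion, which may be degenerate, is killed when it leaves a small neighborhood of a homoclinic loop in $\mathbb R^d$. The saddle is assumed to have one unstable eigenvalue $\lambda$, negative saddle quantity, and a controllable linearization. The bifurcation parameter is $O(\rho)$. All eigenvalues of the generator in a fixed strip around the imaginary axis are the roots of an explicit equation, perturbed by a term of size at most a power of $\rho$. At the bifurcation value, the escape rate is asymptotic to $\lambda\ln 2/\ln(1/\rho)$ and the spectral gap to $\pi^4\lambda/(4\ln^3(1/\rho))$. The equation extends to heteroclinic networks of such saddles. For strongly connected networks, the order of the gap depends on Diophantine properties of the unstable eigenvalues.

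**MSC 2020:** 60H10, 35P15, 34C37, 37H20, 93B05

## 1. Introduction

Control sets describe where a randomly forced system can move. They do not tell how fast it escapes from a region or forgets its initial state. These rates are eigenvalues of the Fokker–Planck operator, and this paper computes them for weak noise near a homoclinic bifurcation.

Kliemann [16] related invariant control sets to invariant densities of degenerate diffusions, and Colonius, Gayer, and Kliemann [7] studied the loss of invariance. Colonius, Hasan, and Rokni Lamouki [8] showed that the control sets near a homoclinic bifurcation are governed by two numbers, the splitting $\beta$ and the size $\rho$ of the inputs. They also pointed to the associated diffusions. We take up this direction, with white noise in place of bounded inputs.

Much is known about small-noise spectra in hyperbolic situations. See Kifer [14] for the principal Dirichlet eigenvalue, Bony, Le Peutrec, and Michel [6] for metastable equilibria, Baudel and Berglund [3] for periodic orbits, and Dyatlov and Zworski [9] for Anosov flows.

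Near homoclinic and heteroclinic orbits, most results concern sample paths. Stone and Holmes [20] estimated recurrence times. Bakhtin [1] proved a limit theorem on the time scale $\ln(1/\rho)$, and Bakhtin, Chen, and Pajor-Gyulai [2] treated rare transitions. Eaves and Balmforth [10] derived, by formal asymptotics, return maps in which the noise acts along the entire loop. Thomas and Lindner [21] defined the phase of a noisy heteroclinic oscillator through its slowest nonreal eigenvalue, which they computed numerically. Its power spectrum is approximated in [12]. We know of no rigorous asymptotics for these eigenvalues.

Our object is the equation
$$dx=f_0(\alpha,x)\,dt+\rho\sum_{i=1}^m f_i(\alpha,x)\circ dW_i,\qquad |\alpha|\le a_0\rho, \tag{1.1}$$
with smooth vector fields, a scalar or vector parameter $\alpha$, and an arbitrary fixed $a_0$. The generator $\mathcal L=f_0+\frac{\rho^2}{2}\sum f_i^2$ need not be elliptic, and one input suffices. The process is killed when it leaves a domain $V$.

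Suppose that $f_0(0,\cdot)$ has an orbit homoclinic to a saddle with one positive eigenvalue $\lambda$, and that all other eigenvalues have real part less than $-\lambda$. Suppose that the control system linearized at the saddle is controllable, and let $V$ be a small neighborhood of the loop. We prove that the eigenvalues $s$ in a strip $|\operatorname{Re}s|\le c_0$, with $c_0$ independent of $\rho$, are exactly the roots of
$$\mathbb E\big[(\beta+\rho\kappa G)_+^{\,s/\lambda}\big]=1+O(\rho^{\delta_0}). \tag{1.2}$$
Here $G$ is a standard Gaussian variable, $\beta$ and $\kappa$ are Melnikov integrals, and $\delta_0>0$. The error is holomorphic in $s$ and uniformly small on the whole strip. For $\beta=0$, the rightmost eigenvalue $s_0$ and the next pair $s_{\pm1}$ satisfy
$$s_0\sim-\frac{\lambda\ln2}{\ln(1/\rho)},\qquad \operatorname{Im}s_1\sim\frac{2\pi\lambda}{\ln(1/\rho)},\qquad s_0-\operatorname{Re}s_1\sim\frac{\pi^4\lambda}{4\ln^3(1/\rho)}. \tag{1.3}$$
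These terms depend on the system only through $\lambda$. We also show that relaxation in total variation takes a time of order $\ln^3(1/\rho)$.

For networks of such saddles, (1.2) becomes a determinant equation. In an example with two saddles, the gap has order $\ln^{-3}(1/\rho)$ if the ratio of the unstable eigenvalues is rational, and order $\ln^{-2}(1/\rho)$ if it is badly approximable.

The proof shows that the diffusion regenerates once per lap, up to a polynomially small error in total variation. Controllability enters through a feedback and Girsanov's theorem, a device borrowed from asymptotic coupling (cf. Hairer [13]). Then (1.2) is the characteristic equation of a renewal process. It is analogous to the quantization rules of Bony, Fujiié, Ramond, and Zerzeri [5] for Schrödinger operators with homoclinic trapped sets.

Section 2 states the assumptions and introduces the Melnikov integrals. Section 3 proves the regeneration estimates, and Section 4 contains the spectral results. Section 5 treats two examples, and Section 6 lists open problems.

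**Notation.** Put $L=\ln(1/\rho)$ and $\varepsilon=\rho L^2$. All statements concern small $\rho$ and are uniform in $|\alpha|\le a_0\rho$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(\rho^n)$ for every $n$, uniformly in the initial states considered. We set $x_+^\zeta=x^\zeta$ for $x>0$ and $x_+^\zeta=0$ otherwise.

## 2. Homoclinic orbits, networks, and their splitting

### 2.1. Assumptions

The state space is $\mathbb R^d$ or a flat torus, with $d\ge2$. The set $V$ is open and has compact closure; it may be the whole torus. Write $f=f_0(0,\cdot)$. The following conditions are assumed throughout.

**(H1)** $V$ contains a finite set of equilibria of $f$, called saddles. At each of them, $Df$ has a simple eigenvalue $\lambda>0$, and all other eigenvalues have real part less than $-\lambda$.

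**(H2)** Each of the two branches of the unstable manifold of a saddle either leaves $\operatorname{cl}V$, or stays in $V$ and converges to a saddle. Branches of the second kind are called connections. Their set $\mathcal E$ is nonvoid.

**(H3)** Every forward orbit of $f$ that stays in $\operatorname{cl}V$ has a saddle in its $\omega$-limit set or is one of finitely many hyperbolic sources in $V$.

**(H4)** At every saddle or source $o$, the pair $A=Df(o)$, $B=[f_1(0,o),\dots,f_m(0,o)]$ is controllable.

Condition (H1) says that the saddle quantity is negative. For a homoclinic orbit of such a saddle, (H2) and (H3) hold in every sufficiently small neighborhood $V$ of the loop. This is classical (cf. [18, Chapter 6]), and it is also the noiseless case of Step 3 in the proof of Proposition 3.4.

At each saddle fix a left eigenvector $\ell$ for $\lambda$. By (H4), $\ell B\ne0$.

**Lemma 2.1.** *Near a saddle $o$ there are smooth coordinates $(z,y)\in\mathbb R\times\mathbb R^{d-1}$, with $dz(o)=\ell$, in which $\dot x=f(x)$ reads*
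$$\dot z=\lambda z+z^2a(z,y),\qquad \dot y=H(z,y)y. \tag{2.1}$$
*There are $\mu>\lambda$ and a box $\{|z|\le r,\ |y|\le r\}\subset V$ on which $|za|\le\lambda/2$ and the quadratic forms of $H$ and $\partial_y(Hy)$ are at most $-\mu|\cdot|^2$.*

*Proof.* Straightening the stable and unstable manifolds gives $\dot z=z\,a_1(z,y)$ and $\dot y=Hy$. Replace $z$ by $ze^{k(y)}$, where $k(y)=\int_0^\infty(a_1(0,y(t))-\lambda)\,dt$ and $y(t)$ is the solution in the stable manifold starting at $y$. The function $k$ is smooth, since $y(t)$ and its derivatives with respect to $y$ decay exponentially. This yields (2.1). The inequalities follow from (H1) after a linear change of $y$, for small $r$. ∎

### 2.2. Random splitting

Parametrize the two branches leaving $o$ so that $e^{-\lambda t}\ell(\gamma(t)-o)\to\pm1$ as $t\to-\infty$. Then
$$z(\gamma(t))=\pm e^{\lambda t}\big(1+O(e^{\lambda t})\big). \tag{2.2}$$
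Denote the solution along a branch $e$ by $\gamma_e$. If $e$ is a connection, let $\lambda_e$ be the unstable eigenvalue at its end point, and let $e^+,e^-$ be the branches leaving that point.

In the coordinates at the end point, put $\psi_e(t)=e^{-\lambda_et}dz(\gamma_e(t))$ for large $t$. By (2.1), this solves $\dot\psi=-\psi\,Df(\gamma_e)$, and $e^{\lambda_et}\psi_e(t)\to\ell$. Extend it to a solution on $\mathbb R$. It annihilates $\dot\gamma_e$, so near the initial saddle it has only a $y$-component. Hence it also decays exponentially as $t\to-\infty$. Define
$$h_0(t)=\rho^{-1}\psi_e(t)\,\partial_\alpha f_0(0,\gamma_e(t))\,\alpha,\qquad h_i(t)=\psi_e(t)f_i(0,\gamma_e(t)),\quad 1\le i\le m.$$
These functions and their derivatives are $O(e^{-c|t|})$. Set
$$\beta_e=\rho\int_{\mathbb R}h_0\,dt,\qquad \kappa_e^2=\sum_{i=1}^m\int_{\mathbb R}h_i^2\,dt,\qquad Z_e=\beta_e+\rho\kappa_eG.$$
Thus $\beta_e$ is the linear part of a normalized split function. We have $\kappa_e>0$ because $\ell B\neq0$.

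The variable $Z_e$ models one lap. Its sign selects the next branch, and the lap lasts $-\lambda_e^{-1}\ln|Z_e|$. For $e,e'\in\mathcal E$ put
$$q_{ee'}(d\tau)=\mathbb P\big(-\lambda_e^{-1}\ln|Z_e|\in d\tau,\ \pm Z_e>0\big)\quad\text{if } e'=e^\pm,$$
and $q_{ee'}=0$ otherwise. The Laplace transforms $\int e^{-s\tau}q_{ee'}(d\tau)$ form a matrix $Q(s)$ whose nonzero entries are
$$Q_{ee^\pm}(s)=\mathbb E\big[(\pm Z_e)_+^{\,s/\lambda_e}\big],\qquad \operatorname{Re}s>-\lambda_e. \tag{2.3}$$

## 3. The diffusion near the network

Cut off the vector fields outside a neighborhood of $\operatorname{cl}V$. With $W_0(t)=t$, the Itô form of (1.1) is
$$dx=f(x)\,dt+\rho\sum_{i=0}^m g_i(x)\,dW_i. \tag{3.1}$$
Here $g_0=\partial_\alpha f_0(0,\cdot)\alpha/\rho+O(\rho)$ and $g_i=f_i(0,\cdot)+O(\rho)$ for $i\ge1$. These fields and their derivatives are uniformly bounded. The equation has the same form in the coordinates $(z,y)$. Let $\tau_V$ be the exit time from $V$, and let
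$$P_t\varphi(x)=\mathbb E_x[\varphi(x_t);\,t<\tau_V]$$
act on the space $\mathcal B$ of bounded Borel functions on $V$ with the supremum norm.

Two elementary estimates will be used repeatedly. First, let an adapted integrand be bounded by a constant $b$ up to a stopping time. By the exponential martingale inequality, its stopped integrals against $W_i$ over all subintervals of $[0,L^2]$ of length at most one are w.o.p. bounded by $Lb$.

Second, let $dw=H_tw\,dt+dn_t$, where $H_t$ is bounded and has fundamental matrix $\Psi_t$. Suppose that $n$ is continuous, with increments at most $\bar n$ on intervals of length at most one. For fixed $\mu>0$, variation of constants and integration by parts on unit intervals give the pathwise bounds
$$|w_t|\le e^{-\mu t}|w_0|+C\bar n\qquad\text{if }\langle H_tv,v\rangle\le-\mu|v|^2\text{ for all }v, \tag{3.2}$$
$$w_t=\Psi_t\big(w_0+O(\bar n)\big)\qquad\text{if }\langle H_tv,v\rangle\ge\mu|v|^2\text{ for all }v. \tag{3.3}$$

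Fix a small $\theta>0$, subject to finitely many upper bounds below. Constants that multiply $\theta$ in an exponent do not depend on $\theta$. Put $T=\theta L$ and $\delta=\theta^5$. For every branch $e$ define
$$\bar x_e=\gamma_e(-T),\qquad S_e=\big\{x:\ |x-\gamma_e(\Delta-T)|\le\varepsilon\text{ for some }|\Delta|\le\rho^{\theta^2}\big\}.$$
The sets $S_e$ are compact and pairwise disjoint.

### 3.1. One lap

The first lemma is a version of the usual passage estimates at a saddle, cf. [15, 1].

**Lemma 3.1.** *Let the process start in a box with $|y_0|\le 3r/4$. Then w.o.p., for all $t\le L^2$ up to the first time when $|z|=r$,*
$$|y_t|\le e^{-\mu t}|y_0|+C\rho L,\qquad |z_t|\le C\max(|z_0|,\varepsilon)\,e^{\lambda t}.$$
*If $|z_0|\ge\varepsilon$, then moreover*
$$z_t=z_0\exp\big(\lambda t+O(|z_t|+\rho L/|z_0|)\big). \tag{3.4}$$

*Proof.* The bound on $y$ is (3.2). It shows that the box can be left only through $|z|=r$. By (3.3),
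$$z_t=e^{I_t}(z_0+O(\rho L)),\qquad I_t=\int_0^t(\lambda+za)\,dt'.$$
If $|z_0|\ge\varepsilon$, this gives $|z_{t'}|\le2|z_t|e^{-\lambda(t-t')/2}$ for $t'\le t$. Hence $I_t=\lambda t+O(|z_t|)$, which proves (3.4). The general bound on $z$ follows by restarting at the first time when $|z|\ge\varepsilon$. ∎

**Lemma 3.2.** *Let $e$ be a branch, $|\Delta|\le1$, and $|x_0-\gamma_e(\Delta-T)|\le\varepsilon$. Then w.o.p.*
$$|x_t-\gamma_e(t+\Delta-T)|\le\rho^{1-C\theta}\qquad\text{for }0\le t\le2T. \tag{3.5}$$
*If $e\notin\mathcal E$, the process is w.o.p. killed before time $2T$. If $e\in\mathcal E$ and $T+\theta^3L\le t\le2T$, then w.o.p. $x_t$ lies in the box at the end point, $|y_t|\le\rho^{\theta^4}$, and*
$$z_t=\rho\,e^{\lambda_e(t+\Delta-T)}\Big(\sum_{i=0}^m\int_0^th_i(t'+\Delta-T)\,dW_i(t')+O(\rho^{c\theta})\Big). \tag{3.6}$$

*Proof.* Gronwall's inequality gives (3.5), and the assertions on killing and on $y_t$ follow from it. Let $\xi_t=x_t-\gamma_e(t+\Delta-T)$, and shift the arguments of $\psi_e$ and $h_i$ in the same way. The adjoint equation gives
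$$d(\psi_e\xi)=O(|\xi|^2)\,dt+\rho\sum_{i=0}^m\big(h_i+O(|\xi|+\rho)\big)\,dW_i.$$
The initial value is $O(e^{-cT}\varepsilon)$. The error terms contribute $O(\rho^{2-C\theta})$ w.o.p. Finally, $z_t=e^{\lambda_e(t+\Delta-T)}\psi_e\xi_t+O(|\xi_t|^2)$. ∎

**Proposition 3.3.** *Let the process start at $\bar x_e$, $e\in\mathcal E$. There is a variable $Z$ with the law of $Z_e$, determined by the noise up to time $2T$, with the following property. Put $\tau=-\lambda_e^{-1}\ln|Z|$. Outside an event of probability $O(\rho^\delta)$:*

*(i) $2T<\tau\le2L/\lambda_e$ and $\tau<\tau_V$;*

*(ii) (3.5) holds with $\Delta=0$, and on $[2T,\tau]$ the distance to the end point of $e$ is $o(1)$;*

*(iii) $x_\tau\in S_{e^\pm}$, where $\pm$ is the sign of $Z$.*

*Proof.* Write $\lambda=\lambda_e$. Let $G$ be the Gaussian variable $\sum_{i\ge1}\int_0^{2T}h_i(t-T)\,dW_i$, normalized to variance one, and put $Z=\beta_e+\rho\kappa_eG$. By (3.6) and the decay of the $h_i$, w.o.p.
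$$z_{2T}=e^{\lambda T}\big(Z+O(\rho^{1+c\theta})\big).$$
Outside an event of probability $O(\rho^{\theta^2})$ we have $\rho^{1+\theta^2}\le|Z|\le\rho L$. Then $\rho L/|z_{2T}|\le\rho^{c\theta}$, and (3.4) yields
$$z_t=Ze^{\lambda(t-T)}\big(1+O(\rho^{c\theta})\big)\qquad\text{for }2T\le t\le\tau.$$
Since $\mu>\lambda$, we have $\tau-2T\ge(1-C\theta)L/\lambda\ge L/\mu$. Hence $|y_\tau|\le C\rho L$. By (2.2), $z_\tau=z(\gamma_{e^\pm}(\Delta-T))$ for some $\Delta=O(\rho^{c\theta})$. All three assertions follow. ∎

The next result shows that no part of $V$ can hold the process much longer than one lap.

**Proposition 3.4.** *Let $\sigma$ be the hitting time of $\bigcup_{e\in\mathcal E}S_e$. There is $K$ such that*
$$\mathbb P_x\big(\min(\sigma,\tau_V)>KL\big)=O(\rho^\delta)\qquad\text{uniformly in }x\in V.$$

*Proof.* *Step 1: leaving an equilibrium.* Let $o$ be a saddle or a source. Let $\ell$ be a left eigenvector for an eigenvalue $\lambda$ with positive real part, and put $t=L/\operatorname{Re}\lambda$. If the process stays within $C\varepsilon$ of $o$ up to time $t$, then w.o.p.
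$$e^{-\lambda t}\ell(x_t-o)=\ell(x_0-o)+\rho\sum_{i=0}^m\ell g_i(o)\int_0^te^{-\lambda t'}dW_i(t')+O(\varepsilon^2).$$
The left side is $O(\rho\varepsilon)$. Since $\ell B\ne0$, the real or imaginary part of the Gaussian term has variance at least $c\rho^2$. So the probability of staying is $O(\varepsilon^2/\rho)=O(\rho L^4)$.

*Step 2: reaching a box.* Let $N$ be the union over all saddles of the sets $\{|z|<r_1,\ |y|<r/2\}$, with $r_1$ chosen in Step 3. By Step 1 and (3.3), a small fixed neighborhood of a source is left in time $O(L)$, outside an event of probability $O(\rho L^4)$. From any other point of $\operatorname{cl}V$, the orbit of $f$ enters $N$ or leaves $\operatorname{cl}V$, by (H3). By compactness, the diffusion w.o.p. does the same in bounded time.

*Step 3: approaching a stable manifold.* Start in $N$ with $|z_0|\ge\varepsilon$. By Lemma 3.1, the process w.o.p. leaves the box after time $\lambda^{-1}\ln(1/|z_0|)+O(1)$, with $|y|\le C|z_0|^{\mu/\lambda}+C\rho L$. It then follows a branch for a bounded time. If $r_1$ is small, it is either killed or arrives in $N$ with
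$$|z|\le C|z_0|^{\mu/\lambda}+C\rho L\le\max\big(\varepsilon/2,\ |z_0|^{1+c}\big).$$
Thus the successive values of $\ln(1/|z|)$ grow geometrically while $|z|\ge\varepsilon$. Within total time $O(L)$, the process is killed or lies in $N$ with $|z|<\varepsilon$.

*Step 4: reaching $S_e$.* If $|z|$ remains below $\varepsilon$ for time $L/\mu$, the process is then within $C\varepsilon$ of the saddle. By Step 1, $|z|$ therefore reaches $\varepsilon$ in time $O(L)$, outside an event of probability $O(\rho L^4)$. By (3.4), $z$ then reaches $z(\bar x_e)$ for one of the two branches $e$, after a further time between $L/\mu$ and $L/\lambda$. At that moment $|y|\le C\rho L$, so the process is in $S_e$. If $e\notin\mathcal E$, Lemma 3.2 shows that it is then killed. ∎

### 3.2. Loss of memory

Points of $S_e$ can be much farther apart than $\rho$. We show that they nevertheless have almost the same future in total variation. The first step is a smoothing estimate of a type familiar from Malliavin calculus, cf. [4].

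**Lemma 3.5.** *Let $x,x'$ lie in a small fixed neighborhood of a saddle. The laws at time one of the solutions of (3.1) starting there differ in total variation by at most $C(|x-x'|/\rho+\rho^{1/2})$.*

*Proof.* Let $\Phi_t$ be the flow of $f$, and put
$$Y_i(t)=D\Phi_{1-t}(\Phi_tx)\,g_i(\Phi_tx),\quad Y=[Y_1,\dots,Y_m],\quad \Sigma=\int_0^1YY^\top dt,\quad b=\int_0^1Y_0\,dt.$$
At the saddle, $\Sigma$ is the controllability Gramian of $(A,B)$ up to $O(\rho)$. Hence $\Sigma\ge cI$ nearby. Since $b$ and $\Sigma$ are Lipschitz in $x$, it suffices to show that the law of $(x_1-\Phi_1x)/\rho$ is within $O(\rho^{1/2})$ of the Gaussian law $\mathcal N(b,\Sigma)$.

For $\xi\in\mathbb R^d$ let $x^\xi$ be the solution driven by $dW+Y^\top\xi\,dt$, where $W=(W_1,\dots,W_m)$. It has a version that is smooth in $\xi$ [17]. Put $\xi_0=\Sigma^{-1}\int_0^1Y\,dW$ and write
$$X(\xi)=(x_1^\xi-\Phi_1x)/\rho=b+\Sigma(\xi_0+\xi)+\mathrm{err}(\xi).$$
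Apply the Burkholder and Gronwall inequalities to the equations for $x^\xi$ and its first two $\xi$-derivatives. For $|\xi|\le2L$, they show that $\mathrm{err}$ and its first two derivatives are $O(\rho L^2)$ in every moment norm. By the Sobolev embedding and Markov's inequality, w.o.p. the $C^1$-norm of $\mathrm{err}$ on this ball is at most $\rho^{3/4}$, and $|\xi_0|\le L$.

Let $\xi_1$ be a copy of $\xi_0$ independent of $W$. The process $W-\int Y^\top\xi_0\,dt$ is independent of $\xi_0$. Therefore $W+\int Y^\top(\xi_1-\xi_0)\,dt$ is a Brownian motion, and $X(\xi_1-\xi_0)$ has the law of $X(0)$. The substitution of a random parameter is justified by Fubini's theorem, since $\xi_1-\xi_0$ has a density given $W$.

Given $W$, the map $\xi_1\mapsto X(\xi_1-\xi_0)$ is $\rho^{3/4}$-close in $C^1$ to $b+\Sigma\xi_1$ on $|\xi_1|\le L$. It is thus injective there. By change of variables, the image of the Gaussian measure on this ball has density $1+O(\rho^{3/4}L)$ with respect to $\mathcal N(b,\Sigma)$ on the image set. The complement of the ball has negligible mass. ∎

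**Proposition 3.6.** *There is $K$ such that for all $e\in\mathcal E$ and $x'\in S_e$*
$$|P_t\varphi(x')-P_t\varphi(\bar x_e)|\le C\rho^\delta\|\varphi\|\qquad\text{for }t\ge KL, \tag{3.7}$$
$$|P_t\varphi(x')-P_t\varphi(\bar x_e)|\le C\rho^\delta\big(\|\varphi\|+\operatorname{Lip}\varphi\big)\qquad\text{for }t\ge0. \tag{3.8}$$

*Proof.* Put $\eta=\rho^{\theta^4}$. Drive the solutions $x_t$ from $\bar x_e$ and $x_t'$ from $x'$ by the same noise up to time $T+\theta^3L$. We have $h_i(t+\Delta)-h_i(t)=O(|\Delta|e^{-c|t|})$ and $|\Delta|\le\rho^{\theta^2}$. Hence Lemma 3.2 shows that at this time, w.o.p.,
$$|z|\le\rho^{1-\theta},\qquad |y|,|y'|\le\eta,\qquad |z'-z|\le CL\rho^{1+\theta^2-\lambda\theta^3}\le\rho\eta.$$

Restart the clock and write $\hat z=z'-z$, $\hat y=y'-y$. For $t\le L/\mu$, drive $x$ by $dW$ and $x'$ by $dW+u\,dt$, with the feedback
$$u=-\frac{2\lambda\hat z}{\rho}\,\frac{(\ell B)^\top}{|\ell B|^2}.$$
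Switch it off when $|\hat z|=L^2\rho\eta$, when $|\hat y|=3\eta$, or when a path leaves the box. Then $\int|u|^2dt\le CL^5\eta^2$. By Girsanov's theorem and Pinsker's inequality, the feedback changes the law of the path $x'$ by $O(L^3\eta)$ in total variation.

By Lemma 3.1, w.o.p. $|z_t|\le C\rho^{1-\theta}e^{\lambda t}\le\eta$ and $|y_t|\le2\eta$ for $t\le L/\mu$. Until the feedback is switched off, (2.1) gives
$$d\hat z=(-\lambda+o(1))\hat z\,dt+O(z^2|\hat y|)\,dt+dn^1,\qquad d\hat y=H_t\hat y\,dt+O(|\hat z|)\,dt+dn^2.$$
Here $H_t$ satisfies the condition in (3.2), and $n^1,n^2$ have unit-time increments $O(L\rho\eta)$ w.o.p. The second equation yields
$$|\hat y_t|\le2\eta e^{-\mu t}+CL^2\rho\eta\le CL^2\eta e^{-\mu t}.$$
In particular $|\hat y_t|<3\eta$. Since $2\lambda-\mu<\lambda<\mu$ and $\theta$ is small,
$$z_t^2|\hat y_t|\le CL^2\eta\,\rho^{2-2\theta-\lambda/\mu}\le\rho\eta.$$
The first equation now gives $|\hat z_t|\le CL\rho\eta$. So w.o.p. the feedback is not switched off early.

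At time $L/\mu$ the two points are $O(L^2\rho\eta)$ apart and within $O(\eta)$ of the saddle. By Lemma 3.5, one time unit later the laws of the original processes differ by $O(L^3\eta)=O(\rho^\delta)$. Until then neither process is killed, w.o.p. As $P_t$ is a contraction, (3.7) follows. At all earlier times the coupled paths are w.o.p. within $O(\eta)$ of each other, which gives (3.8). ∎

## 4. The spectrum near homoclinic bifurcations

We call $s\in\mathbb C$ an *eigenvalue* if $P_tu=e^{st}u$ for all $t\ge0$ and some nonzero $u\in\mathcal B$. Necessarily $\operatorname{Re}s\le0$. For nondegenerate noise and smooth $\partial V$, these are the Dirichlet eigenvalues of $\mathcal L$ and of the Fokker–Planck operator $\mathcal L^*$.

The resolvent $R(s)=\int_0^\infty e^{-st}P_t\,dt$ is holomorphic for $\operatorname{Re}s>0$, commutes with $P_t$, and satisfies
$$e^{-st}P_tR(s)=R(s)-\int_0^te^{-st'}P_{t'}\,dt'. \tag{4.1}$$
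In a half-plane to which $R$ extends meromorphically, its poles are exactly the eigenvalues. Indeed, by (4.1) the leading Laurent coefficient at a pole maps into the eigenspace, and an eigenfunction for $s_1$ satisfies $R(s)u=u/(s-s_1)$. An eigenvalue is *simple* if it is a simple pole with residue of rank one.

### 4.1. The quantization rule

**Theorem 4.1.** *Assume (H1)–(H4). There are $c_0,\delta_0>0$ with the following property. For all small $\rho$ and $|\alpha|\le a_0\rho$, there is a holomorphic matrix function $\tilde Q$ on the strip $|\operatorname{Re}s|\le c_0$ such that:*

*(i) $\|\tilde Q(s)-Q(s)\|\le\rho^{\delta_0}$ on the strip, with $Q$ given by (2.3);*

*(ii) $R$ extends meromorphically to the strip, and the eigenvalues there are exactly the zeros of $\det(I-\tilde Q(s))$;*

*(iii) there are finitely many zeros, and every simple zero is a simple eigenvalue.*

*Proof.* *Step 1: a renewal identity.* Choose $K\ge\max(1,3/\min\lambda_e)$ as in Propositions 3.4 and 3.6. Put $t_0=2KL$ and $c_0=\delta/(8K)$, so that $e^{c_0t_0}=\rho^{-\delta/4}$.

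For $x\in V$ and $e\in\mathcal E$, define a measure $k_e(x,d\tau)$ on $[0,KL]$ as follows. If $x=\bar x_{e'}$ with $e'\in\mathcal E$, take the restriction of $q_{e'e}$. Otherwise take the restriction of $\mathbb P_x(\sigma\in d\tau,\ \sigma<\tau_V,\ x_\sigma\in S_e)$. Define an operator $F$ by
$$P_{t_0}\varphi(x)=\sum_{e\in\mathcal E}\int k_e(x,d\tau)\,P_{t_0-\tau}\varphi(\bar x_e)+F\varphi(x). \tag{4.2}$$
Apply the strong Markov property at the stopping time $\max(\tau,2T)$ of Proposition 3.3 in the first case, and at $\sigma$ in the second. Then use (3.7), and use Lemma 3.2 for branches that are not connections. This gives $\|F\|\le C\rho^\delta$.

*Step 2: continuation of the resolvent.* Define $\Theta:\mathcal B\to\mathbb C^{\mathcal E}$, $\mathcal K(s):\mathbb C^{\mathcal E}\to\mathcal B$, and $N(s):\mathcal B\to\mathcal B$ by
$$\Theta\varphi=(\varphi(\bar x_e))_e,\qquad \mathcal K(s)U(x)=\sum_eU_e\int e^{-s\tau}k_e(x,d\tau),$$
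$$N(s)\varphi(x)=\int_0^{t_0}e^{-st}\Big[P_t\varphi(x)-\sum_e\int_{[0,t]}k_e(x,d\tau)P_{t-\tau}\varphi(\bar x_e)\Big]dt. \tag{4.3}$$
Both $\mathcal K$ and $N$ are entire. On the strip, $\|\mathcal K\|\le\rho^{-\delta/4}$ and $\|N\|\le CL\rho^{-\delta/4}$. Moreover, $J(s)=(I-e^{-st_0}F)^{-1}$ is holomorphic there, with $\|J-I\|\le C\rho^{3\delta/4}$.

Multiply (4.2) by $e^{-st_0}$, apply it to $R(s)\varphi$, and use (4.1). For $0<\operatorname{Re}s\le c_0$ this gives $(I-\mathcal K\Theta-e^{-st_0}F)R=N$. With $\tilde Q=\Theta J\mathcal K$ we obtain
$$R=JN+J\mathcal K\,\Theta R,\qquad (I-\tilde Q)\,\Theta R=\Theta JN. \tag{4.4}$$

The matrix $\Theta\mathcal K$ differs from $Q$ only by the contributions of $|Z_e|>1$ and $|Z_e|<\rho^{K\lambda_e}$. These are $O(\rho)$ on the strip. Hence (i) holds with $\delta_0=\delta/3$.

One integration by parts against the Gaussian density in (2.3) gives $\|Q(s)\|\le C\rho^{-\delta/4}/(1+|s|)$. Every zero of $\det(I-\tilde Q)$ therefore satisfies
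$$1+|s|\le C\rho^{-\delta/4}, \tag{4.5}$$
and there are finitely many zeros. By (4.4),
$$R=JN+J\mathcal K(I-\tilde Q)^{-1}\Theta JN.$$
This continues $R$ meromorphically, with poles only at these zeros. At a simple zero, the pole is at most simple and its residue has rank at most one.

*Step 3: every zero is a pole.* Let $s$ be a zero. If $R$ were holomorphic at $s$, the second identity in (4.4) would show that $\Theta J(s)N(s)$ is not onto. We prove that it is onto.

Fix $e\in\mathcal E$. Take a small ball in $V$ around $\gamma_e(0)$ whose closure contains no saddle and meets the branches only in a short arc of $\gamma_e$. Here branches that are not connections are followed only up to a point outside $\operatorname{cl}V$. Choose smooth real functions $\chi$ and $\mathfrak t$ such that $\chi$ is supported in the ball, $\int\chi(\gamma_e(t))\,dt=1$, and $\mathfrak t(\gamma_e(t))=t$ on the arc. Put $\varphi=e^{s(T+\mathfrak t)}\chi$. By (4.5),
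$$\|\varphi\|\le C\rho^{-\delta/4},\qquad \operatorname{Lip}\varphi\le C\rho^{-\delta/2}.$$

Consider the bracket in (4.3) at $x=\bar x_{e'}$, and use Proposition 3.3. By (3.8), the contribution of $\{\tau\le t\}$ to $P_t\varphi(\bar x_{e'})$ cancels the sum up to $O(\rho^{\delta/2})$. Paths that continue along a branch outside $\mathcal E$ are w.o.p. killed without meeting the ball. By Proposition 3.3(ii), the contribution of $\{\tau>t\}$ is $\varphi(\gamma_{e'}(t-T))+O(\rho^{\delta/2})$.

Integration in $t$ shows that $\Theta N(s)\varphi$ is the $e$-th unit vector up to $O(L\rho^{\delta/4})$. The term $\Theta(J-I)N\varphi$ is also $O(L\rho^{\delta/4})$. Since $e$ was arbitrary, $\Theta JN$ is onto. ∎

### 4.2. The order of the spectral gap

Consider the directed graph with vertex set $\mathcal E$ and arrows $e\to e^\pm$ whenever $e^\pm\in\mathcal E$. The network is *strongly connected* if there is a path of positive length from any vertex to any vertex. For a simple cycle $\mathcal C$ put $l(\mathcal C)=\sum_{e\in\mathcal C}1/\lambda_e$, and define
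$$D(\omega)=(\omega/L)^2+\max_{\mathcal C}\big|e^{i\omega l(\mathcal C)}-1\big|^2.$$

**Theorem 4.2.** *Assume (H1)–(H4), and let the network be strongly connected. There is $\omega_0>0$ such that the following holds for small $\rho$ and $|\alpha|\le a_0\rho$. There is a unique eigenvalue $s_0$ with largest real part. It is real and simple, and $s_0=O(1/L)$. The spectral gap satisfies*
$$\mathrm{gap}:=s_0-\sup\{\operatorname{Re}s:\ s\neq s_0\text{ is an eigenvalue}\}\ \asymp\ \frac1L\,\min_{\omega\ge\omega_0}D(\omega).$$

*Proof.* Write $Q_{ee'}(s)=e^{-sL/\lambda_e}M_{ee'}(s)$. The matrix $M$ depends on $(\alpha,\rho)$ only through $\alpha/\rho$, which ranges over a compact set. This makes the estimates below uniform.

For bounded $w$, the matrix $\tilde Q(w/L)$ differs by $o(1)$ from $Q^0(w)=(e^{-w/\lambda_e}M_{ee'}(0))$. For real $w$, the Perron root of $Q^0(w)$ has negative derivative and equals one at a unique point $w_*$. This is a simple zero of $\det(I-Q^0)$. By Hurwitz's theorem and Theorem 4.1, there is $\omega_0>0$ such that exactly one eigenvalue $s_0$ satisfies $|Ls_0-w_*|\le3\omega_0$. It is simple, it is real by conjugation symmetry, and $Ls_0=w_*+o(1)$.

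The Perron root of $Q(s_0)$ is $1+O(\rho^{\delta_0})$, and its Perron vector $(v_e)$ can be chosen with entries $\asymp1$. Conjugate all matrices by $\operatorname{diag}(v_e)$. Then $Q(s_0)=\mathsf P+O(\rho^{\delta_0})$, where $\mathsf P$ is stochastic and its entries on the arrows are at least $c$. Dirichlet's approximation theorem also gives
$$\omega_0^2L^{-2}\le\min_{\omega\ge\omega_0}D(\omega)=o(1).$$

*Lower bound.* Let $s=s_0+(i\omega-\eta)/L$ be another eigenvalue, with $\omega,\eta$ real and $\eta$ below a small constant. Since $\operatorname{Re}s\le0$, the number $\eta$ is bounded. On each arrow write $Q_{ee'}(s)=Q_{ee'}(\operatorname{Re}s)\chi_{ee'}$. Then $e^{i\omega/\lambda_e}\chi_{ee'}$ is the characteristic function, at $\omega/L$, of a law from a compact family of smooth densities with exponential tails. Hence
$$|\chi_{ee'}|\le1-c\min\big(1,(\omega/L)^2\big),\qquad \chi_{ee'}=e^{-i\omega/\lambda_e}+O(|\omega|/L). \tag{4.6}$$
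There is a vector $U$ with $\max|U_e|=1$ and
$$U_e=\sum_{e'}Q_{ee'}(\operatorname{Re}s)\chi_{ee'}U_{e'}+O(\rho^{\delta_0}).$$
For $\eta<0$, the row sums of $Q(\operatorname{Re}s)$ are at most $e^{c\eta}+O(\rho^{\delta_0})$. It follows that $\eta\ge-C\rho^{\delta_0}$. Since $s\ne s_0$, this forces $|\omega|\ge\omega_0$.

Put $\eta'=|\eta|+\rho^{\delta_0}$. The row sums are at most $1+C\eta'$. If $|U_e|\ge1-C\eta'$, multiplication of the last equation by $\overline{U_e}$ gives
$$\operatorname{Re}\big(\overline{U_e}\chi_{ee'}U_{e'}\big)\ge1-C\eta'$$
on every arrow leaving $e$, with a larger $C$. In particular $|U_{e'}|\ge1-C\eta'$. Starting from a maximal entry of $U$, we obtain the inequality on all arrows.

Thus $|\chi_{ee'}|\ge1-C\eta'$ and $|\overline{U_e}\chi_{ee'}U_{e'}-1|^2\le C\eta'$. Taking products along cycles and using (4.6), we find $D(\omega)\le C\eta'$. As $D(\omega)\gg\rho^{\delta_0}$, we conclude that
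$$\eta\ge cD(\omega). \tag{4.7}$$
This shows that $s_0$ is the rightmost eigenvalue and proves the lower bound.

*Upper bound.* Let $\omega\ge\omega_0$ minimize $D$, and write $D=D(\omega)$. Define $U_e$ as the product of the factors $e^{i\omega/\lambda_{e''}}$ over the arrows $e''\to e'''$ of a fixed path from a base vertex to $e$. Closed paths decompose into simple cycles, and the graph is strongly connected. Hence $\overline{U_e}e^{-i\omega/\lambda_e}U_{e'}=1+O(\sqrt D)$ on every arrow.

For $s=s_0+(i\omega+w)/L$ with small complex $w$, Taylor expansion gives
$$\overline{U_e}\,\tilde Q_{ee'}(s)\,U_{e'}=\mathsf P_{ee'}\big(1+i\vartheta_{ee'}-a_{ee'}w\big)+O(D+|w|^2),$$
where $\vartheta_{ee'}=O(\sqrt D)$ and $a_{ee'}=1/\lambda_e+O(1/L)$ are real. The eigenvalue near one of this matrix is holomorphic in $w$ and equals $1+i\vartheta-aw+O(D+|w|^2)$. Here $\vartheta$ and $a$ are the averages of these coefficients for the stationary chain with matrix $\mathsf P$. By Rouché's theorem, it equals one at some $w=i\vartheta/a+O(D)$. This yields a nonreal eigenvalue with $\operatorname{Re}s\ge s_0-CD/L$. ∎

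**Remark 4.3.** Theorem 4.2 is a quantitative form of the lattice/nonlattice alternative of renewal theory [11]. Consider two saddles with unstable eigenvalues $\lambda_1,\lambda_2$, each with one homoclinic branch and one branch leading to the other. If $\lambda_1/\lambda_2$ is rational, then $\mathrm{gap}\asymp L^{-3}$. If it is badly approximable, then $D(\omega)\ge(\omega/L)^2+c\omega^{-2}\ge c/L$, and Dirichlet's theorem shows that this order is attained. In that case $\mathrm{gap}\asymp L^{-2}$.

### 4.3. The homoclinic case

Now let all $\lambda_e$ equal $\lambda$. This is automatic for one or two loops at a single saddle. Let $n_0$ be the period of the graph. Let $\Lambda(\zeta)$ be the Perron root of $M(\lambda\zeta)=\rho^{-\zeta}Q(\lambda\zeta)$, continued holomorphically to small $\zeta$. Write
$$\ln\Lambda(\zeta)=\ln p+\Lambda_1\zeta+\tfrac12\Lambda_2\zeta^2+O(\zeta^3).$$
The real numbers $p,\Lambda_1,\Lambda_2$ depend on $(\alpha,\rho)$ only through $\alpha/\rho$.

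**Theorem 4.4.** *Let the assumptions of Theorem 4.2 hold, with $\lambda_e=\lambda$ for all $e$. Then $\Lambda_2\ge c>0$. For every fixed $n\ge1$ and small $\rho$, the $2n+1$ eigenvalues with largest real parts are simple and are given by*
$$s_k=\frac{\lambda w_k}{L-\Lambda_1}+\frac{\lambda\Lambda_2w_k^2}{2L^3}+O(L^{-4}),\qquad w_k=\ln p+\frac{2\pi ik}{n_0},\quad |k|\le n. \tag{4.8}$$
*In particular,*
$$\mathrm{gap}=\frac{2\pi^2\lambda\Lambda_2}{n_0^2L^3}+O(L^{-4}).$$

*Proof.* As in (4.6), $|M_{ee'}(i\lambda y)|\le(1-cy^2)M_{ee'}(0)$ for small real $y$. Hence $|\Lambda(iy)|\le(1-cy^2)p$, which gives $\Lambda_2\ge c$.

By the Perron–Frobenius theorem, the zeros of $\det(I-Q^0(w))$ on the line $\operatorname{Re}w=w_*=\lambda\ln p$ are the points $\lambda w_k$, and they are simple. Near each of them, $\det(I-Q(w/L))$ and $\det(I-\tilde Q(w/L))$ have exactly one zero each. These two zeros differ by $O(\rho^{\delta_0})$. Denote the second by $Ls_k$.

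The matrix $M$ is diagonally conjugate to $e^{2\pi i/n_0}M$. The first zero, written as $\lambda L\zeta$, therefore solves
$$L\zeta=2\pi ik/n_0+\ln\Lambda(\zeta)=w_k+\Lambda_1\zeta+\tfrac12\Lambda_2\zeta^2+O(L^{-3}).$$
This gives (4.8) for each fixed $k$, and
$$s_0-\operatorname{Re}s_k=\frac{2\pi^2\lambda\Lambda_2k^2}{n_0^2L^3}+O(L^{-4}). \tag{4.9}$$

Finally, let $s\ne s_0$ be any eigenvalue with $\operatorname{Re}s\ge\operatorname{Re}s_n$. In (4.7) we then have $\eta=O(L^{-2})$, so $\omega=O(1)$. By Hurwitz's theorem, $s=s_k$ with $k$ bounded, and (4.9) forces $|k|\le n$. ∎

**Corollary 4.5.** *Assume (H1)–(H4), and let $\mathcal E$ consist of one homoclinic orbit. Choose the sign of $\ell$ so that this orbit is the positive branch, and put $b=\beta/(\rho\kappa)$. Then the eigenvalues in the strip of Theorem 4.1 are the roots of (1.2). Formula (4.8) holds with $n_0=1$ and*
$$p=\mathbb P(b+G>0),\qquad \Lambda_1=\ln\kappa+\mathbb E[\ln(b+G)\mid b+G>0],$$
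$$\Lambda_2=\operatorname{Var}[\ln(b+G)\mid b+G>0].$$
*For $\beta=0$ the asymptotics (1.3) hold.*

*Proof.* Here $\Lambda(\zeta)=\kappa^\zeta\,\mathbb E[(b+G)_+^\zeta]$. For $b=0$ this equals $\kappa^\zeta2^{\zeta/2-1}\Gamma(\frac{1+\zeta}2)/\sqrt\pi$. Hence $p=1/2$ and $\Lambda_2=\frac14(\ln\Gamma)''(\frac12)=\pi^2/8$. ∎

**Remark 4.6.** The eigenvalues (4.8) are present also for $-C\rho\le\beta<0$. On this side of a generic bifurcation, the noiseless system has no periodic orbit near the loop. They are a stochastic counterpart of the controlled periodic orbits found there in [8].

For two loops at one saddle and $\alpha=0$, the same computation gives $p=1$ and $\Lambda_2=\pi^2/8+\frac14\ln^2(\kappa_+/\kappa_-)$.

The operator $\mathcal L$ is not normal, so the gap alone does not bound the relaxation time. The next result gives such a bound with constants independent of $\rho$. The operator norm on $\mathcal B$ is the total variation norm of the transition kernel, maximized over initial states.

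**Theorem 4.7.** *Under the assumptions of Theorem 4.2, let $\Pi$ be the residue of $R$ at $s_0$. Then*
$$e^{-t\cdot\mathrm{gap}}\le\big\|e^{-s_0t}P_t-\Pi\big\|\le Ce^{-ct/L^3}\qquad\text{for all }t\ge0.$$
*If all $\lambda_e$ are equal, the time after which this norm stays below $1/2$ is therefore $\asymp L^3$.*

*Proof.* The lower bound holds because $\Pi$ annihilates the eigenfunctions of the other eigenvalues.

Put $\tilde P_t=e^{-s_0t}P_t$ and $b_*=\sup_{t\le L^4}\|\tilde P_t\|$. Define measures $p_e(t)=\tilde P_t(\bar x_e,\cdot)/v_e$. Since $e^{-s_0t_0}\le C$, (4.2) gives, for $t_0\le t\le L^4$,
$$\tilde P_t(x,\cdot)=\sum_ev_e\int k_e(x,d\tau)\,e^{-s_0\tau}p_e(t-\tau)+O(\rho^{\delta_0}b_*). \tag{4.10}$$
Let $(e_j,\tau_j)$ be the Markov renewal chain with transition law proportional to $v_{e'}e^{-s_0\tau}q_{ee'}(d\tau)$. The sequence $(e_j)$ has transition matrix $\mathsf P$. Each $\tau_j$ lies in $[1,KL]$ outside an event of probability $O(\rho)$, which we absorb in the error. For $x=\bar x_e$, (4.10) becomes
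$$p_e(t)=\mathbb E_e\big[p_{e_1}(t-\tau_1)\big]+O(\rho^{\delta_0}b_*). \tag{4.11}$$
Iterate (4.11) until the time argument falls below $t_0$, and insert the result in (4.10). This gives $b_*\le C+CL^4\rho^{\delta_0}b_*$, so $b_*\le C$.

Fix a small $\eta>0$. Let $n=\lceil(L/\eta)^2\rceil$ and $t_*=(n+1)t_0$. For $t\in[t_*-t_0,t_*]$, iterating (4.11) $n$ times gives
$$p_e(t)=\mathbb E_e\big[p_{e_n}(t-\tau_1-\dots-\tau_n)\big]+o(1).$$
Given $(e_j)$, the $\tau_j$ are independent. Up to affine changes of variable with bounded slopes, their densities are proportional to $\exp(c'y-(e^y-b')^2/2)$, with $c'$ near one and $b'$ bounded. So they have uniformly bounded Fisher information.

Shift each $\tau_j$ by $\Delta/n$. The scores are independent and centered, so the Cauchy–Schwarz inequality shows that the joint law changes by at most $C|\Delta|/\sqrt n$ in total variation. Hence $p_e(t)=p_e(t_*)+O(\eta)$ on this interval.

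Now (4.11) reads $p_e(t_*)=\sum\mathsf P_{ee'}p_{e'}(t_*)+O(\eta)$. Since $\mathsf P$ is irreducible with nonzero entries at least $c$, all $p_e(t_*)$ lie within $O(\eta)$ of one measure $p_*$. By (4.10),
$$\tilde P_{t_*}\varphi=u_*\,p_*(\varphi)+O(\eta\|\varphi\|),\qquad \|u_*\|,\|p_*\|\le C. \tag{4.12}$$

Write $\Pi\varphi=u_0\,\nu(\varphi)/\nu(u_0)$, where $u_0$ and $\nu$ are right and left fixed vectors of $\tilde P_t$ of norm one. For small $\eta$, (4.12) implies $|\nu(u_*)|\ge c$ and $|p_*(u_0)|\ge c$, and then $|\nu(u_0)|\ge c$. Thus $\|\Pi\|\le C$.

If $\nu(\varphi)=0$, applying $\nu$ to (4.12) gives $|p_*(\varphi)|\le C\eta\|\varphi\|$. Hence $\|\tilde P_{t_*}\varphi\|\le\frac12\|\varphi\|$ for small fixed $\eta$. Since $t_*\le CL^3$ and $b_*\le C$, iteration proves the upper bound. ∎

Since $\Pi$ is a norm limit of positive kernels, $\nu$ can be taken to be a probability measure. It is a quasi-stationary distribution, and it is the stationary distribution if there is no killing.

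## 5. Two examples

Sandstede's system [19], with the input used in [8], becomes
$$dx=(-x+2y+x^2)\,dt,\qquad dy=\big((2-\alpha)x-y-3x^2+\tfrac32xy\big)dt+\rho\,dW.$$
For $\alpha=0$ the origin has eigenvalues $1$ and $-3$, and $[B,AB]=\begin{bmatrix}0&2\\1&-1\end{bmatrix}$ is invertible. So (H1)–(H4) hold in a small neighborhood of the loop contained in $y^2=x^2(1-x)$.

With $\ell=(\frac12,\frac12)$, the normalized homoclinic solution is
$$x=\frac{12q(1-q)}{(1+2q)^2},\qquad y=\frac{4q-1}{1+2q}\,x,\qquad e^t=\tfrac43(1-q)q^{-1/3},\qquad 0<q<1.$$
In the plane, $\psi$ is a multiple of $\exp(-\int\operatorname{div}f\,dt)\,(-\dot y,\dot x)$. This gives
$$h_1=\tfrac38q^{1/3}(1-4q)(1-q)^3(1+2q)^3,$$
and therefore
$$\beta=\frac{3\alpha}2\int_0^1q^{1/3}(4q-1)(1-q)^3(1+2q)^2\,dq\approx0.1552\,\alpha,$$
$$\kappa^2=\frac3{64}\int_0^1q^{-1/3}(1-4q)^2(1-q)^5(1+2q)^7\,dq\approx0.1081.$$
Corollary 4.5 applies with $b\approx0.472\,\alpha/\rho$. For $\alpha=0$ one has $\Lambda_1\approx-1.747$, and for each fixed $k$
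$$s_k=\frac{2\pi ik-\ln2}{L-\Lambda_1}+\frac{\pi^2(2\pi ik-\ln2)^2}{16L^3}+O(L^{-4}).$$

The second example has no killing. On the torus $(\mathbb R/2\pi\mathbb Z)^2$, take the drift of the heteroclinic oscillator in [21], with $0<a<1/2$:
$$dx_1=(\cos x_1\sin x_2+a\sin2x_1)\,dt+\rho\,dW_1,$$
$$dx_2=(-\sin x_1\cos x_2+a\sin2x_2)\,dt+\rho\,dW_2.$$
The function $I=\cos x_1\cos x_2$ satisfies $\dot I=-2a(\sin^2x_1+\sin^2x_2)I$ along the drift. Hence all orbits other than four sources approach $\{I=0\}$. This set consists of eight connections and four saddles with eigenvalues $1-2a$ and $-1-2a$.

Conditions (H1)–(H4) hold, and the graph is strongly connected with period $4$. With unit vectors $\ell$, all $\kappa_e$ agree by symmetry. Thus $\Lambda(\zeta)=\kappa^\zeta\mathbb E|G|^\zeta$, and Theorem 4.4 gives
$$\operatorname{Im}s_1\sim\frac{\pi(1-2a)}{2L},\qquad \mathrm{gap}\sim\frac{\pi^4(1-2a)}{64L^3}.$$
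In particular, for small noise the slowest nonzero eigenvalues form a unique simple conjugate pair, as the phase construction of [21] requires. By Theorem 4.7, the mixing time has order $L^3$.

## 6. Conclusions and open problems

For negative saddle quantity, a controllable linearization, and $\alpha=O(\rho)$, the equation for the slow spectrum near a homoclinic loop is determined by $\lambda$, $\beta$, and $\rho\kappa$, up to a polynomially small error. Escape and rotation occur on the time scale $\ln(1/\rho)$, while the phase along the loop is forgotten only on the scale $\ln^3(1/\rho)$.

Our proof gives a small value of $c_0$, and the largest strip on which the rule locates the spectrum remains to be determined. We have not treated the range $|\alpha|\gg\rho$ or bounded noise. For positive saddle quantity, the stable coordinates do not decay to the noise level during a lap, so the argument of Proposition 3.3 fails. The saddle-focus with positive saddle quantity, where horseshoes accumulate on the loop, will require a different method.
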